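# THE PRICE OF A SHARED LATENT VARIABLE IN GENERATIVE MODELS FOR TEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can autoregressive models be given a common latent variable, as diffusion models are? A recent proposal compares two language models through their survival length, the expected number of tokens they generate in common before first disagreeing under token-by-token maximal coupling. That coupling consults both models at every step. We ask how much of the survival length remains when each model must turn the same random seed into an exact sample of $T$ tokens on its own. For a vocabulary of two tokens, nothing is lost. From three tokens on, every sampler loses a factor of order $\log T$ on some pair of models, and for large vocabularies the optimal factor is $(\tfrac14+o(1))\log_2T$. The constant comes from a sharp sum rule: the fractions of the survival probability that a seed can guarantee at different lengths add up to at most $4\ln2$ in the large-vocabulary limit. A sampler built from a Poisson branching process attains both constants with $O(T^2)$ model evaluations. The converse is an energy inequality for paths in random trees. Samplers that do not look ahead, including Gumbel-max decoding, lose a factor of order $\sqrt T$ or more.

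## 1 INTRODUCTION

What does it mean to run two language models on the same noise? For diffusion models the answer is built into the sampler. Kadkhodaie et al. (2024) used this fact to test generalisation: models trained on disjoint data should map the same latent to nearly the same image.

Anonymous (2026) carried this test over to text. Observing that transformers come with no natural shared latent, they coupled the next-token distributions of two models maximally at each step. They then measured the *survival probability* $S(t)$ that the outputs agree on $t$ tokens, and the *survival length* $L=\sum_{t\le T}S(t)$.

This substitution changes the experiment. A latent variable assigns one output to each model, which can be stored and compared with the output of any later model. Maximal coupling is defined for one pair at a time. It is therefore natural to ask whether some latent variable, however elaborate, yields a survival length comparable to $L$ for all pairs at once. For a single token it does: the loss is at most a factor of two (Kleinberg & Tardos, 2002; Holenstein, 2009). We determine the loss for sequences, and call it the *price* of a shared latent.

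We obtain three results:

- **The price is $\tfrac14\log_2T$** to leading order for large vocabularies. It is of order $\log T$ for every vocabulary of at least three tokens, see section 2.
- **A sum rule with constant $4\ln2$** governs how a latent can distribute agreement over different lengths. An explicit branching sampler attains it, see section 3.
- **Lookahead is necessary.** Without it, the optimal price for large vocabularies is of order $\sqrt T$, see section 4.

### Further related work

**Coupling without communication** One seed can couple all distributions on a finite set so that any two at total variation distance $d$ agree with probability at least $(1-d)/(1+d)$. This is optimal in the worst case (Bavarian et al., 2020; see also Angel & Spinka, 2019). Daliri et al. (2025) proved the same guarantee for Gumbel-max sampling and applied it token by token to speculative decoding. These results concern a single agreement event, whereas the survival length involves $T$ nested ones.

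The closest result for sequences is due to Li & Anantharam (2019). For any ultrametric cost, they couple all distributions within a factor $7.56$ of the optimal pairwise transport cost. Taking the cost to be $T$ minus the common prefix length gives a bound that is informative only if the two models can be coupled to agree on more than $0.86\,T$ tokens on average. Anonymous (2026) report survival lengths of $2.3$ and $4$ with $T=32$, which calls for a multiplicative bound on the agreement itself. Optimal couplings of whole sequences for one given pair were constructed by Völlering (2016), and related couplings underlie block verification (Sun et al., 2024).

**Particles and trees** Our sampler combines the acceptance rule of Kleinberg & Tardos (2002) and Holenstein (2009) with a Poisson tree of particles. Such trees appear in particle filtering (Cąkała et al., 2017), where common random numbers are also well studied (Sen et al., 2016). Our converse uses the correspondence between percolation and electrical networks on trees (Lyons, 1992), in the sharp form found by Marchal (1998). To our knowledge, neither an unbounded price nor the sum rule has been established before.

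## 2 SURVIVAL UNDER A SHARED LATENT

**Setting** Fix a vocabulary $\mathcal V=\{1,\dots,V\}$ and a horizon $T$. A *model* $P$ specifies a next-token distribution $P(\cdot\mid x)$ for every word $x$ of length less than $T$. For two models $P,Q$, the survival probability and survival length of Anonymous (2026) are

$$
S(t)=\sum_{x\in\mathcal V^t}\prod_{s=1}^tK(x_s\mid x_{<s}),\qquad L=\sum_{t=1}^TS(t),\tag{1}
$$

where $K(v\mid x)=\min\{P(v\mid x),Q(v\mid x)\}$. A common prompt can be absorbed into the models.

**Latent samplers** A *latent sampler* $\Phi$ consists of a random seed $\omega$ and, for every model $P$, a random variable $\Phi(P,\omega)\in\mathcal V^T$ whose law is exactly that of $P$. The law of the seed does not depend on the model. We set

$$
S_\Phi(t)=\Pr\big[\Phi(P,\omega)_{1:t}=\Phi(Q,\omega)_{1:t}\big],\qquad L_\Phi=\sum_{t=1}^TS_\Phi(t).
$$

The *price* of $\Phi$ is the supremum of $L/L_\Phi$ over all pairs with $L>0$. We write $\Pi(V,T)$ for the infimum of the price over all latent samplers. Taking $P=Q$ shows that $\Pi\ge1$.

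The simplest example draws one uniform variable per step and inverts the cumulative distribution function. For $V=2$ this is a maximal coupling at every step, so $\Pi(2,T)=1$. For $V\ge3$ its price is infinite, because the distributions $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$ never produce the same token.

**Theorem 2.1** (The price of a shared latent).

*(i) For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $V$ and $T$, some latent sampler has price at most*
$$\big(\tfrac14+\varepsilon\big)\log_2T+C$$
*and evaluates on average at most $CT^2$ next-token distributions.*

*(ii) For all $V\ge3$ and $T\ge8$,*
$$\Pi(V,T)\ge\Big(1-\frac2V\Big)\frac14\log_2T-\frac14\log_2\log_2T-2 .$$

*In particular, $\Pi(V,T)=(\frac14+o(1))\log_2T$ as $V,T\to\infty$ at any relative rate.*

The two parts are proved in sections A.4 and B.4.

**Discussion** For the GPT-2 vocabulary, $V=50257$, the leading constants in (i) and (ii) differ by less than $0.004\%$. The lower bound places no limit on computation. Its hard instances are pairs of models drawn *independently from one distribution*, as in a comparison of two training runs, and it holds even if the sampler is designed for that distribution.

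The order of the upper bound is easy to reach if exponential time is allowed. Let $H_T=\sum_{t\le T}1/t$. Draw a length $t$ with probability $1/(tH_T)$ and apply a one-token coupling to the alphabet $\mathcal V^t$. The outputs then agree on $t$ tokens with probability at least $S^*(t)/2$, where $S^*(t)\ge S(t)$ is one minus the total variation distance between the laws of the first $t$ tokens. Hence $L_\Phi\ge L^*/(2H_T)$, with $L^*=\sum_tS^*(t)$. Together with (ii), this shows that the price is also of order $\log T$ relative to the coupling of Völlering (2016), whose survival length is $L^*$. The substance of theorem 2.1 lies in the lower bound, the exact constant and the polynomial cost.

## 3 A SUM RULE FOR SURVIVAL PROBABILITIES

We say that $\Phi$ *guarantees* nonnegative numbers $c_1,\dots,c_T$ if

$$S_\Phi(t)\ge c_t\,S(t)\qquad\text{for all } t\le T\text{ and all pairs }P,Q.$$

Theorem 2.1 rests on an understanding of which sequences can be guaranteed.

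### 3.1 The branching sampler

**Method** Choose positive *population sizes* $N_1,\dots,N_T$, and put $N_0=1$ and $\mu_t=N_t/N_{t-1}$.

1. The seed is a rooted tree with at most $T$ generations. The children of each vertex of generation $t-1$ are the points $(v,y)$ of an independent Poisson process on $\mathcal V\times[0,1]$, with rate $\mu_t$ on each copy of $[0,1]$. The tokens $v$ along the path to a vertex spell its *word*.
2. Every vertex has a *score*, equal to its generation plus an independent uniform variable on $(0,1)$. The scores are part of the seed.
3. The root is *alive* for every model. A child $(v,y)$ of a vertex with word $x$ is alive for $P$ if its parent is alive for $P$ and $y<P(v\mid x)$.
4. The *winner* is the alive vertex of highest score. Output its word, completed to length $T$ by ordinary sampling from $P$ with further uniform variables from the seed.

For every model, an alive vertex of generation $t-1$ has a $\mathrm{Poisson}(\mu_t)$ number of alive children. The probability $\pi_t$ that generation $t$ contains an alive vertex therefore depends only on the population sizes.

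**Proposition 3.1.** *The branching sampler is a latent sampler. It evaluates on average at most $T+\sum_{t=0}^{T-1}N_t$ next-token distributions, and it guarantees $c_t=\pi_t^2/N_t$.*

The link with (1) is that the mean number of vertices of generation $t$ alive for both models is exactly $N_tS(t)$. The proof is in section A.1.

For example, take $N_t=t(t+1)$. Lemma A.1 gives $\pi_t\ge1-e^{-1}$, so

$$S_\Phi(t)\ge\frac{0.39}{t(t+1)}\,S(t).$$

A single latent thus loses nothing in the exponential decay rate of $S(t)$, the quantity that Anonymous (2026) analyse for Markov chains.

### 3.2 The sum rule

**Theorem 3.2** (Sum rule).

*(i) For every $0<\kappa<4\ln2$ there is $c_*>0$ such that the following holds for all $V$ and $T$. Every sequence with $0<c_t\le c_*$ and $\sum_tc_t\le\kappa$ is guaranteed by a branching sampler with $N_t\le1/c_t$.*

*(ii) Let $V\ge3$. If a latent sampler guarantees $(c_t)$, then, uniformly in $T$,*
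$$\sum_{t=1}^Tc_t\le\big(1+O(V^{-1/2})\big)\,4\ln2 .$$

The proofs are in sections A.3 and B.4. A latent therefore has a fixed budget of agreement, which it can divide among lengths in any way, provided each share is small. In particular, the best fraction that can be guaranteed at all lengths simultaneously is $(4\ln2+o(1))/T$ as $V,T\to\infty$.

**Origin of the constant** Both parts lead to the decreasing function $f(r)=(1-e^{-2/r})^2$. Substituting $s=2/r$ and integrating by parts gives

$$
\int_0^\infty f(r)\,dr=4\int_0^\infty\frac{e^{-s}-e^{-2s}}{s}\,ds=4\ln2.\tag{2}
$$

In (i), the variable $r$ is $R_t=\sum_{s=1}^t1/N_s$. For large populations $\pi_t^2\approx f(R_t)$, so $\sum_t\pi_t^2/N_t$ is a Riemann sum for (2). In (ii), $r$ is the electrical resistance of a set of words, and $1-e^{-2/r}$ controls the probability that a random model can generate one of them.

## 4 SAMPLING WITHOUT LOOKAHEAD

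The branching sampler inspects continuations before it commits to its first token. Call a latent sampler *causal* if, for every $t$, its first $t$ tokens depend only on the seed and on the distributions $P(\cdot\mid x)$ with $|x|<t$. Gumbel-max decoding is causal: at step $t$ it outputs the token minimising $E_{t,v}/P(v\mid x)$, where the $E_{t,v}$ are independent standard exponential variables.

**Theorem 4.1** (Causal samplers). *Gumbel-max decoding has price at most $\sqrt T+1$. If $T\ge2$ and $V\ge\sqrt T$, every causal sampler has price at least $(\sqrt T-1)/7$.*

The proof is in section C. Gumbel-max decoding is thus optimal among causal samplers up to a constant, and lookahead lowers the price from order $\sqrt T$ to order $\log T$.

## 5 CONCLUDING PERSPECTIVES

The convergence test for text can be run with one stored sample per model and seed, as it is for images. In the worst case this costs a factor of about $\frac14\log_2T$ in survival length, and no choice of latent avoids the loss.

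Our results are worst-case statements, and we have run no experiments. The additive constant in theorem 2.1(i) is not optimised, so Gumbel-max decoding may well be preferable at short horizons. Two constants remain undetermined: the leading constant for a fixed small vocabulary such as $V=3$, and the one relative to $L^*$. We also do not know whether a logarithmic price is possible with $o(T^2)$ evaluations.

## REFERENCES

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. *arXiv:1903.00632*, 2019.

Anonymous. Memorisation, convergence and generalisation in generative models for text. Submitted to ICLR 2027, 2026.

M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16(12):1–18, 2020.

T. Cąkała, B. Miasojedow, and W. Niemiro. Particle MCMC with Poisson resampling: parallelization and continuous time models. *arXiv:1707.01660*, 2017.

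M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. *arXiv:2408.07978*, 2025.

T. Holenstein. Parallel repetition: simplification and the no-signaling case. *Theory of Computing*, 5:141–172, 2009.

Z. Kadkhodaie, F. Guth, E. P. Simoncelli, and S. Mallat. Generalization in diffusion models arises from geometry-adaptive harmonic representations. In *ICLR*, 2024.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5):616–639, 2002.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. *arXiv:1908.01388*, 2019.

R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability*, 20:2043–2088, 1992.

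P. Marchal. The best bounds in a theorem of Russell Lyons. *Electronic Communications in Probability*, 3:91–94, 1998.

V. Maz'ya. *Sobolev Spaces*. Springer, second edition, 2011.

D. Sen, A. Thiery, and A. Jasra. On coupling particle filter trajectories. *arXiv:1606.01016*, 2016.

Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. Block verification accelerates speculative decoding. *arXiv:2403.10444*, 2024.

F. Völlering. On maximal agreement couplings. *arXiv:1608.01511*, 2016.

## A ANALYSIS OF THE BRANCHING SAMPLER

### A.1 Proof of proposition 3.1

**Exactness and cost** An alive vertex of generation $t-1$ with word $x$ has $\mathrm{Poisson}(\mu_t)$ alive children, whose tokens are independent draws from $P(\cdot\mid x)$. The law of their number does not depend on $x$. We can therefore generate the alive tree in two stages: first its shape and scores, then its tokens from the root downwards.

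The first stage determines the winner. Given that stage, the word of the winner is an autoregressive sample from $P$, and so is its completion. Generation $t$ has $N_t$ alive vertices on average. Each alive vertex of generation less than $T$ needs one evaluation, and the completion needs at most $T$.

**A distinguished line of descent** We count a vertex among its own descendants. Fix $t$. The outputs agree on $t$ tokens whenever both winners descend from the same vertex $z$ of generation $t$. These events are disjoint as $z$ varies.

We use the Mecke formula (Last & Penrose, 2017, Theorem 4.1): for a Poisson process $\eta$ of intensity $\lambda$ and $F\ge0$,
$$\mathbb E\sum_{z\in\eta}F(z,\eta)=\int\mathbb E\,F(z,\eta\cup\{z\})\,\lambda(dz).$$
Applying it once per generation, and using $\mu_1\cdots\mu_t=N_t$, gives

$$
\mathbb E\sum_{z\text{ of generation }t}F(z,\omega)=N_t\sum_{x\in\mathcal V^t}\int_{[0,1]^t}\mathbb E\,F(z_t,\omega^{x,y})\,dy.\tag{A.1}
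$$

Here the seed $\omega^{x,y}$ contains a path $z_0,\dots,z_t$ from the root, with $z_s=(x_s,y_s)$ for $s\ge1$. In addition, each vertex on the path has an independent family of ordinary children, with ordinary subtrees.

Fix $(x,y)$ such that $z_t$ is alive for $P$. Let $A_P$ be the highest score of an alive descendant of $z_t$. Let $B_P$ be the highest alive score in the side branches attached to $z_0,\dots,z_{t-1}$, or $0$ if there is none. The scores of $z_0,\dots,z_{t-1}$ are below $t<A_P$, and $A_P$ has no atoms. Hence, almost surely, the winner descends from $z_t$ exactly when $A_P>B_P$.

The alive offspring laws depend only on the generation. The laws of the independent variables $A_P$ and $B_P$ thus do not depend on $P$, $x$ or $y$, and neither does $\beta_t=\Pr[A_P>B_P]$. The pairs $(x,y)$ for which $z_t$ is alive have total measure $\sum_x\prod_sP(x_s\mid x_{<s})=1$. Apply (A.1) to the indicator that the winner descends from $z$. Since the winner has generation at least $t$ with probability $\pi_t$, we get

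$$N_t\beta_t=\pi_t.\tag{A.2}$$

**Two models** The pairs $(x,y)$ for which $z_t$ is alive for both $P$ and $Q$ have total measure $S(t)$, by (1). Fix such a pair. We claim that

$$\Pr[A_P>B_P,\ A_Q>B_Q]\ge\beta_t^2.\tag{A.3}$$

The side branches, each taken with its point of attachment, its entire subtree and its scores, form a Poisson process. Call its intensity $\lambda$. For $b,b'\ge0$, the events $\{B_P\le b\}$ and $\{B_Q\le b'\}$ say that this process avoids certain sets $E$ and $E'$. Since $e^{-\lambda(E\cup E')}\ge e^{-\lambda(E)}e^{-\lambda(E')}$,

$$\Pr[B_P\le b,\ B_Q\le b']\ge\Pr[B_P\le b]\,\Pr[B_Q\le b'].\tag{A.4}$$

The same argument applies to the branches below $z_t$. The score of $z_t$ is independent of these branches and is the same for both models, and any random variable paired with itself satisfies (A.4). Multiplying, we find that $(A_P,A_Q)$ satisfies (A.4) too. By inclusion–exclusion, this is equivalent to

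$$\Pr[A_P>b,\ A_Q>b']\ge\Pr[A_P>b]\,\Pr[A_Q>b'].\tag{A.5}$$

The pairs $(A_P,A_Q)$ and $(B_P,B_Q)$ are independent. Let $\tilde A,\tilde A'$ be independent copies of $A_P$, independent of everything else. Condition first on $(B_P,B_Q)$ and use (A.5), then on $(\tilde A,\tilde A')$ and use (A.4). As ties have probability zero,

$$\Pr[A_P>B_P,\ A_Q>B_Q]\ge\Pr[B_P\le\tilde A,\ B_Q\le\tilde A']\ge\beta_t^2 .$$

This proves (A.3). By (A.1) and (A.2), $S_\Phi(t)\ge N_tS(t)\beta_t^2=S(t)\,\pi_t^2/N_t$. ∎

### A.2 The probability of reaching generation $t$

Recall that $R_t=\sum_{s=1}^t1/N_s$.

**Lemma A.1.** *We always have $\pi_t\ge1-e^{-1/R_t}$. If $0<\delta\le1$ and $N_s\ge\delta^{-2}$ for $1\le s\le t$, then*
$$\pi_t^2\ge f\big((1+\delta)R_t+4\delta\big).$$

*Proof.* Let $q_s$ be the probability that an alive vertex of generation $s$ has an alive descendant in generation $t$. Then $q_t=1$, $q_s=1-e^{-\mu_{s+1}q_{s+1}}$ and $\pi_t=q_0$. Put $w_s=1/(N_sq_s)$. We have $\pi_t=1-e^{-1/w_1}$, $w_t=1/N_t$, and

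$$w_s=w_{s+1}+\frac1{N_s}\,h\Big(\frac1{N_sw_{s+1}}\Big),\qquad h(u)=\frac1{1-e^{-u}}-\frac1u .$$

Write $h(u)=\frac12+\frac12\big(\coth\frac u2-\frac2u\big)$. The elementary bounds $0\le\coth v-1/v\le\min\{1,v/3\}$ give $\frac12\le h(u)\le\min\{1,\frac12+\frac u{12}\}$. In particular $w_1\le R_t$, which is the first claim.

For the second, follow $w_s$ as $s$ decreases from $t$. It starts at a value at most $\delta^2$ and increases by at most $\delta^2$ per step. Its first value that is at least $\delta$, if there is one, is therefore at most $2\delta$. In every later step the argument of $h$ is at most $\delta$, so $h\le(1+\delta)/2$. Hence $2w_1\le4\delta+(1+\delta)R_t$, and $\pi_t^2=f(2w_1)$. ∎

### A.3 Proof of theorem 3.2(i)

Let $f_\delta(r)=f((1+\delta)r+6\delta)$. By (2) and $f\le1$, its integral over $(0,\infty)$ is at least $(4\ln2-6\delta)/(1+\delta)$. Choose $\delta\in(0,1]$ such that this exceeds $\kappa$. Define $\bar R$ by $\int_0^{\bar R}f_\delta=\kappa$, and set $c_*=\delta^2f_\delta(\bar R)$.

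Given $(c_t)$, define $0=R_0<R_1<\dots<R_T\le\bar R$ and the population sizes by

$$\int_{R_{t-1}}^{R_t}f_\delta(r)\,dr=c_t,\qquad N_t=\frac1{R_t-R_{t-1}} .$$

Since $f_\delta$ is decreasing and at most $1$, we have $c_t\le1/N_t\le c_t/f_\delta(\bar R)\le\delta^2$. Thus $N_t\le1/c_t$ and lemma A.1 applies. Moreover $(1+\delta)(R_t-R_{t-1})\le2\delta$, so

$$c_t\le\frac{f_\delta(R_{t-1})}{N_t}\le\frac{f((1+\delta)R_t+4\delta)}{N_t}\le\frac{\pi_t^2}{N_t}.$$

Proposition 3.1 completes the proof. ∎

### A.4 Proof of theorem 2.1(i)

We spend nearly all of the budget on finitely many geometrically spaced lengths. Their position is shifted at random, as in the randomised doubling strategies of online algorithms.

Choose $\kappa<\kappa'<4\ln2$ and $b>e$ such that

$$\frac{\ln2}{(1-e/b)\,\kappa}\le\frac14+\varepsilon .$$

Let $c_*$ be the constant of theorem 3.2(i) for $\kappa'$. Put $\eta=\min\{\kappa'-\kappa,\ c_*/2\}$ and fix an integer $J\ge2\kappa/c_*$. All these constants depend only on $\varepsilon$.

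For $\tau>0$, let $[\tau]=\lceil\tau\rceil$ if $\tau>1/e$, and $[\tau]=0$ otherwise. Note that $[\tau]\le e\tau$. Let $Z$ be uniform on $[-1-J\ln b,\ \ln T]$, an interval of length $W=\ln T+1+J\ln b$. Define

$$t_j=[e^Zb^j],\qquad j=0,\dots,J.$$

Whenever $j\ge1$ and $t_j\ge1$, we have $t_{j-1}\le(e/b)\,t_j$. Call $t_j$ a *checkpoint* if $j\ge1$ and $1\le t_j\le T$. The checkpoints are distinct.

Given $Z$, run the sampler of theorem 3.2(i) for

$$c_t=\frac\eta T+\frac\kappa J\,\mathbb 1\{t\text{ is a checkpoint}\}.$$

This is allowed because $c_t\le c_*$ and $\sum_tc_t\le\kappa'$. With $Z$ included in the seed, we obtain a latent sampler. Since $N_t\le T/\eta$, it uses $O(T^2)$ evaluations on average.

Agreement up to $t_j$ implies agreement at each length in $(t_{j-1},t_j]$, and these intervals are disjoint. Therefore

$$L_\Phi\ge\Big(1-\frac eb\Big)\frac\kappa J\sum_{j=1}^J\sum_{t=1}^T\Pr[t_j=t]\;t\,S(t).$$

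For $t\ge2$, the event $t_j=t$ means $Z+j\ln b\in(\ln(t-1),\ln t]$. For $t=1$ it means $Z+j\ln b\in(-1,0]$. In both cases this confines $Z$ to a subinterval of its range of length at least $1/t$. Hence $\Pr[t_j=t]\ge1/(tW)$, and

$$L_\Phi\ge\frac{(1-e/b)\,\kappa}{W}\,L .$$

Since $W=\ln2\cdot\log_2T+O(1)$, the bound on the price follows. ∎

## B LIMITS ON ARBITRARY LATENT SAMPLERS

### B.1 Setup: two independent random models

Fix integers $2\le a<V$ and $m\ge1$, and put

$$\rho=\frac aV,\qquad\gamma=\frac{V(a-1)}{a(V-1)}\in(0,1),\qquad r_k=(1-\rho)\rho^{-k}.$$

For every word $x$ of length less than $m$, let $D_x$ be an independent, uniformly random subset of $\mathcal V$ of size $a$. A word $x$ is *open* if $x_k\in D_{x_{<k}}$ for every $k\le|x|$.

Divide the $T$ positions into consecutive segments of lengths $\ell_1,\dots,\ell_m\ge1$. The model $P_D$ is defined as follows. At the start of segment $k$, it draws a token uniformly from $D_x$, where $x$ lists the first tokens of the previous $k-1$ segments. At every other position it repeats the preceding token. Its outputs thus correspond to the open words of length $m$. For $T=1$ and $a=V-1$, this is the family used in the one-token lower bound of Daliri et al. (2025).

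Let $\Phi$ be any latent sampler. There are finitely many configurations $D$, so for almost every seed $\omega$ the output $\Phi(P_D,\omega)$ corresponds to an open word for all of them. Let $\theta_\omega(x)$ be the probability, over $D$, that this word begins with $x$.

Take $P=P_D$ and $Q=P_{D'}$, with $D,D'$ independent. For $t$ in segment $k$, the averages over $D,D'$ satisfy

$$\mathbb E\,S(t)=\rho^k,\qquad\mathbb E\,S_\Phi(t)=\mathbb E_\omega\sum_{|x|=k}\theta_\omega(x)^2.\tag{B.1}$$

For the first identity, $S(t)$ is $a^{-k}$ times the number of words of length $k$ open in both configurations, and this number has mean $V^k\rho^{2k}$. For the second, the two outputs are independent and identically distributed given $\omega$.

Both lower bounds follow from the next inequality.

**Proposition B.1** (Energy of a selected path). *Let $X$ be any function of $D$ whose value is always an open word of length $m$, and let $\theta(x)=\Pr[X\text{ begins with }x]$. Then*
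$$\sum_{k=1}^mr_k\sum_{|x|=k}\theta(x)^2\le\frac{4\ln2}{\gamma^2}.$$

### B.2 Hitting probabilities and conductance

Regard the words of length at most $m$ as a tree, and write $x^-$ for the parent of $x$. Give the edge $(x^-,x)$ the resistance $r_{|x|}$. For $A\subset\mathcal V^m$, the effective conductance between the root and $A$ is

$$\mathcal C(A)=\min\Big\{\sum_{x\ne\varnothing}\frac{(\phi(x)-\phi(x^-))^2}{r_{|x|}}\ :\ \phi(\varnothing)=0,\ \phi=1\text{ on }A\Big\}.\tag{B.2}$$

For independent edges, the following bound holds with $\gamma=1$ and is due to Marchal (1998). Here sibling edges are dependent, so we give a full proof.

**Lemma B.2.** *For every $A\subset\mathcal V^m$,*
$$\gamma\Pr[A\text{ contains an open word}]\le1-e^{-2\mathcal C(A)}.$$

*Proof.* We establish one inequality for siblings and one for a single edge, then use induction.

*Siblings.* Let $\Delta$ be a uniformly random subset of $\mathcal V$ of size $a$. We claim that, for all $p\in[0,1]^V$,

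$$1-\gamma\Big(1-\mathbb E\prod_{v\in\Delta}(1-p_v)\Big)\ge\prod_{v\in\mathcal V}(1-\gamma\rho\,p_v).\tag{B.3}$$

Both sides are affine in each $p_v$, so it suffices to consider $p\in\{0,1\}^V$. By symmetry, let $p$ be the indicator of $\{1,\dots,n\}$. Put $\sigma=\gamma\rho=(a-1)/(V-1)$. For $l<i$, given that $i\in\Delta$ and $1,\dots,l-1\notin\Delta$, the token $l$ belongs to $\Delta$ with probability $(a-1)/(V-l)\ge\sigma$. Hence $\Pr[\min\Delta=i]\le\rho(1-\sigma)^{i-1}$. Summing over $i\le n$ gives $\gamma\Pr[\min\Delta\le n]\le1-(1-\sigma)^n$, which is (B.3).

*One edge.* For $c\in[0,\infty]$, let $c'=\rho c/(1+(1-\rho)c)$, defined by continuity at infinity. We claim that

$$\rho(1-e^{-2c})\le1-e^{-2c'}.\tag{B.4}$$

By continuity, assume $0<c<\infty$. We have $c'\le c$ and $c'/(1+c')=\rho c/(1+c)$. It therefore suffices that $\psi(c)=(1-e^{-2c})(1+c)/c$ be nonincreasing. This holds because
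$$\psi'(c)=c^{-2}e^{-2c}\big(1+2c+2c^2-e^{2c}\big)\le0.$$

*Induction.* Let $p(x)$ be the probability that an open path leads from $x$ down to $A$. Let $c(x)$ be $\rho^{-|x|}$ times the conductance between $x$ and $A$ in the subtree of $x$. We show that $\gamma p(x)\le1-e^{-2c(x)}$. At a leaf, $(p,c)$ is $(1,\infty)$ or $(0,0)$, so the bound holds.

At an internal vertex, the series and parallel laws give $c(x)=\sum_vc(xv)'$. Independence gives $p(x)=1-\mathbb E\prod_{v\in D_x}(1-p(xv))$. By (B.3), the induction hypothesis and (B.4),

$$1-\gamma p(x)\ge\prod_v\Big(1-\rho\big(1-e^{-2c(xv)}\big)\Big)\ge\prod_ve^{-2c(xv)'}=e^{-2c(x)}.$$

At the root, this is the lemma. ∎

### B.3 Proof of proposition B.1

We apply lemma B.2 to the level sets of the potential generated by $\theta$. The change of variable below is the one familiar from capacitary inequalities (Maz'ya, 2011). Define

$$U(x)=\sum_{k=1}^{|x|}r_k\,\theta(x_{1:k}),\qquad G(y)=\Pr[U(X)>y],$$

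and let $y_*$ be the largest value of $U(X)$. On $[0,y_*)$, $G$ is a positive step function. The sum to be bounded equals

$$\mathcal E=\mathbb E\,U(X)=\int_0^{y_*}G(y)\,dy.$$

For $x\ne\varnothing$, let $I_x=[U(x^-),U(x))$, an interval of length $r_{|x|}\theta(x)$. The intervals belonging to the prefixes of $X$ partition $[0,U(X))$. Taking expectations,

$$\sum_{x\ne\varnothing}\theta(x)\,\mathbb 1\{s\in I_x\}=G(s)\qquad(s\ge0).\tag{B.5}$$

Put $R(y)=\int_0^yds/G(s)$. Fix $0<y<y_*$ and let $A_y=\{x\in\mathcal V^m:U(x)>y\}$. The function $\phi(x)=R(\min\{U(x),y\})/R(y)$ is admissible in (B.2) for $A_y$. By the Cauchy–Schwarz inequality,

$$\frac{(\phi(x)-\phi(x^-))^2}{r_{|x|}}\le\frac{\theta(x)}{R(y)^2}\int_{I_x\cap[0,y)}\frac{ds}{G(s)^2}.$$

Summing over $x$ and using (B.5) gives $\mathcal C(A_y)\le1/R(y)$.

If $U(X)>y$, then $A_y$ contains the open word $X$. Lemma B.2 therefore yields $\gamma G(y)\le1-e^{-2/R(y)}$. Since $R'=1/G$ except at finitely many points, (2) gives

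$$\mathcal E=\int_0^{y_*}G(y)^2R'(y)\,dy\le\frac1{\gamma^2}\int_0^{y_*}f(R(y))\,R'(y)\,dy\le\frac{4\ln2}{\gamma^2}.\qquad∎$$

### B.4 Completion of the proofs

**Proof of theorem 3.2(ii).** Take $m=T$ and all $\ell_k=1$. If $\Phi$ guarantees $(c_t)$, then $c_t\rho^t\le\mathbb E\,S_\Phi(t)$. By (B.1) and proposition B.1, applied for each seed,

$$\sum_tc_t\le\sum_t\rho^{-t}\,\mathbb E\,S_\Phi(t)\le\frac{4\ln2}{\gamma^2(1-\rho)}.$$

Choose $a=\lceil\sqrt V\rceil$, which satisfies $2\le a<V$ for $V\ge3$. Then $\gamma\ge1-V^{-1/2}$ and $\rho=O(V^{-1/2})$. ∎

**Proof of theorem 2.1(ii).** Suppose first that $T\ge V\ge3$. Take $a=V-1$, so that $\rho=1-1/V$, $\gamma=V(V-2)/(V-1)^2$ and $\rho^{-k}=Vr_k$.

Let $m_0=\lfloor(V-1)\ln(T/V)\rfloor$. Since $\rho^{-1}\le e^{1/(V-1)}$, we have $\rho^{-m_0}\le T/V$. Set $\ell_k=\lfloor\rho^{-k}\rfloor$ for $k\le m_0$. These lengths sum to at most $V(\rho^{-m_0}-1)<T$. Fill the remaining positions with segments of length one.

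Every segment satisfies $\ell_k\le Vr_k$. By (B.1) and proposition B.1, every latent sampler has

$$\mathbb E\,L_\Phi\le\frac{4V\ln2}{\gamma^2}.$$

On the other hand,

$$\mathbb E\,L\ge\sum_{k=1}^{m_0}(\rho^{-k}-1)\rho^k\ge m_0-(V-1)\ge(V-1)\ln(T/V)-V.$$

The price is at least $\mathbb E L/\mathbb E L_\Phi$. Moreover $\gamma^2\rho=V(V-2)^2/(V-1)^3\ge1-2/V$, since this inequality reduces to $V^2-3V+1\ge0$. Hence

$$\Pi(V,T)\ge\frac{\gamma^2\rho\ln(T/V)-\gamma^2}{4\ln2}\ge\Big(1-\frac2V\Big)\frac14\log_2\frac TV-\frac12.\tag{B.6}$$

Now let $V\ge3$ and $T\ge8$ be arbitrary. Restricting a sampler to models that use only $v\le V$ tokens shows that $\Pi(V,T)\ge\Pi(v,T)$. Apply (B.6) with $v=\min\{V,\lceil\log_2T\rceil\}$, which satisfies $3\le v\le T$. We have $\log_2v\le\log_2\log_2T+1$. If $v<V$, we also have $(2/v)\cdot\frac14\log_2T\le\frac12$. The stated bound follows in both cases. ∎

## C PROOF OF THEOREM 4.1

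**Upper bound** Let $g(x)=\sum_vK(v\mid x)$. After a common prefix $x$, write $p$ and $q$ for the two next-token distributions. If $p_v,q_v>0$, Gumbel-max decoding outputs $v$ for both models with probability

$$\Big(\sum_u\max\{p_u/p_v,\ q_u/q_v\}\Big)^{-1}\ge\frac{K(v\mid x)}{2-g(x)},$$

where the exact expression is eq. (7) of Daliri et al. (2025).

As in Anonymous (2026, section D.1), let $\mathbb E_K$ denote expectation over a word $X$ whose tokens are drawn from $K(\cdot\mid x)/g(x)$, with an arbitrary choice when $g(x)=0$. Writing $g_s=g(X_{<s})$, we have

$$S(t)=\mathbb E_K\prod_{s=1}^tg_s,\qquad S_\Phi(t)\ge\mathbb E_K\prod_{s=1}^t\frac{g_s}{2-g_s}.$$

The first factor $g_1=S(1)$ is deterministic, and we may assume it is positive. Use $g/(2-g)\ge g/2$ for $s=1$ and $g/(2-g)\ge g^2$ for $s\ge2$. Jensen's inequality gives $S_\Phi(t)\ge S(t)^2/(2S(1))$.

Let $\lambda=1/(\sqrt T+1)$, so that $1-(T-1)\lambda^2=2\lambda$. For $t\ge2$, use $S(t)^2/S(1)\ge2\lambda S(t)-\lambda^2S(1)$. Summing over $t$,

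$$2L_\Phi\ge\big(1-(T-1)\lambda^2\big)S(1)+2\lambda\big(L-S(1)\big)=2\lambda L .$$

**Lower bound** Put $m=\lceil\sqrt T\rceil-1\ge1$. Use the models of section B.1 with one change: for $|x|=k-1$, the set $D_x$ is a uniformly random $k$-element subset of $\{1,\dots,k+1\}$. This is possible because $m+1\le V$. Take $\ell_k=1$ for $k<m$ and $\ell_m=T-m+1$.

For independent $D,D'$ and $t$ in segment $k$, the computation leading to (B.1) gives
$$\mathbb E\,S(t)=\prod_{i=1}^k\frac i{i+1}=\frac1{k+1}.$$
Thus $\mathbb E\,L\ge T/(m+1)\ge\sqrt T-1$.

Let $\Phi$ be causal and $k\le m$. Condition on the seed and on all $D_x,D'_x$ with $|x|<k-1$. This fixes the first $k-1$ tokens of both outputs. Their $k$-th tokens are conditionally independent, and each must belong to a fresh uniform $k$-element subset of $\{1,\dots,k+1\}$.

Each conditional law therefore has all its atoms bounded by $\rho_k=k/(k+1)\ge\frac12$. Its squared Euclidean norm is then at most

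$$\rho_k^2+(1-\rho_k)^2=\rho_k^2\,(1+k^{-2}).$$

By the Cauchy–Schwarz inequality, this also bounds the conditional probability that the two tokens agree. Since $\prod_{k\ge1}(1+k^{-2})=\sinh(\pi)/\pi<4$, we obtain $\mathbb E\,S_\Phi(t)\le4/(k+1)^2$ for $t$ in segment $k$. Consequently

$$\mathbb E\,L_\Phi\le4\Big(\sum_{k\ge1}\frac1{(k+1)^2}+\frac T{(m+1)^2}\Big)\le4\cdot\frac{\pi^2}6<7 .$$

The price of $\Phi$ is at least $\mathbb E L/\mathbb E L_\Phi\ge(\sqrt T-1)/7$. ∎
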